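# Escrow-Aggregate: The Exact Cost of Crossing the Robustness–Privacy Barrier in Secure Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Secure aggregation lets a server add up the models of $N$ users while learning nothing else about them. The standard protocols tolerate a dropout rate $p$ and a colluding fraction $\gamma$ only when $p+\gamma<1$. In this paper, we determine how far any protocol can go beyond this trade-off. Suppose that users drop independently according to an unknown schedule, and that $\gamma^{m+1}<1-p<\gamma^m$ for an integer $m\ge1$. We prove that the smallest failure probability of an $R$-round protocol is

$$(1+o(1))\,\frac{m\ln\frac1{1-\gamma}}{R\ln R}$$

as $R\to\infty$ with $R\le N$. The converse allows unlimited communication and any trusted setup. It is matched by a new protocol, named Escrow-Aggregate, which needs no setup and has the $O(N\log N)$ communication overhead of Turbo-Aggregate. We also show that under worst-case timing of the dropouts, every protocol with polynomially many rounds fails with constant probability once $p+\gamma>1$.

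## I. Introduction

Federated learning trains a model on data that stays with its owners. In each iteration, a secure aggregation protocol [2] gives the server the sum of the local models. The protocol must finish even though users drop out, and it must reveal nothing else even though users collude with the server.

So, Güler, and Avestimehr [1] introduced Turbo-Aggregate, which handles random dropouts with an overhead of $O(N\log N)$. Their Remark 1 describes a trade-off: the protocol can tolerate any dropout rate below $k/(k+1)$ if the colluding fraction is below $1/(k+1)$. All of these operating points satisfy $p+\gamma<1$. Their converse concerns the group size of their own protocol, and does not address this restriction.

There is good reason to suspect that the restriction can be removed. Under random dropouts, about $(1-p)(1-\gamma)N$ honest users survive for all $p,\gamma<1$. Moreover, a protocol with many stages could simply restart after a heavy loss of users.

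The obstacle is that a coalition also holds the data of its dropped members. It may therefore be able to decode an aggregate that the server, following the protocol, cannot. A restart then hands it a second aggregate over a different set of users. This is the kind of leakage that the generalized protocol of [1] is designed to prevent.

In this paper, we determine the exact cost of this obstacle. For $p+\gamma>1$, we establish three results.

1. Escrow-Aggregate has failure probability $O(1/(R\log R))$ with $R$ rounds and $O(N\log N)$ communication overhead.
2. No protocol does better, even in the leading constant, provided that $1-p$ is not a power of $\gamma$. In particular, no protocol with polynomially many rounds has negligible failure probability.
3. If the timing of the dropouts is chosen in the worst case, while the dropped users remain random, every such protocol fails with probability at least $\gamma/8$.

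At a high level, Escrow-Aggregate opens the aggregate in a random round, and randomizes the number of missing shares it can tolerate over $\Theta(\log R)$ scales. To defeat it, the dropouts must match both the round and the scale, and must be followed at once by a mass dropout. The rate $p$ allows only $m$ mass dropouts. The converse shows that every protocol has a vulnerable round and scale, by letting the coalition replay the execution with some of its dropped members restored.

## II. Related Work

The condition that dropouts and colluders together number fewer than all users appears throughout secure aggregation, including in the sparse-graph protocol of Bell et al. [3], LightSecAgg [4], and SwiftAgg+ [5].

The closest converse is due to Zhao and Sun [6]. They consider two-round protocols that must output the sum of all first-round responders under every permitted dropout pattern. They show that this is infeasible when the guaranteed number of survivors does not exceed the number of colluders. Recent work gives corresponding two-round thresholds for decentralized [7] and hierarchical [8] networks. These results do not cover protocols that wait, restart, or choose which dropped users to include. Our converse covers all of these and needs only independent dropouts. Our protocol shows that this freedom makes vanishing failure probability achievable beyond the threshold.

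A second line of work studies fairness in secure computation. Comparing executions interrupted in consecutive rounds goes back to Cleve [9]. Ishai et al. [10] show, for general functionalities, that guaranteed output with an honest majority cannot be combined with privacy against arbitrarily many parties. A randomly placed decisive round is used in [10]–[13] to obtain error inverse-polynomial in the number of rounds, and [13] also nests two layers of secret sharing. We borrow these ideas.

In those works the adversary decides who aborts. Here dropouts are independent of the coalition, which is why an error below $1/R$ is possible. To our knowledge, the randomized tolerance, the resulting logarithmic factor, and the matching converse are new.

## III. System Model

We first describe protocols and dropouts, and then define the performance measure.

### A. Protocols and User Dropouts

User $i\in[N]$ holds a model $\mathbf x_i\in\mathbb F_q^d$. The users and the server hold random tapes $\rho$, which are independent of the models but may be arbitrarily correlated with each other. We assume $q>N$ and $q^d=N^{\omega(1)}$, so a model is much longer than a user's address. The constants $p,\gamma\in(0,1)$ are fixed.

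A *dropout pattern* is a sequence $S$ of sets $[N]=S_0\supseteq S_1\supseteq\dots\supseteq S_R$. In round $t$, each user in $S_t$ sends private messages to any users and to the server. These messages are determined by its model, its tape, and what it received in earlier rounds. Users outside $S_t$ send nothing. The server then sends messages to the users.

After round $R$, the server outputs a pair $(U,\mathbf z)$. The output is *correct* if

$$U\supseteq S_R\qquad\text{and}\qquad \mathbf z=\sum_{i\in U}\mathbf x_i .$$

A *schedule* is a sequence $s=(s_1,\dots,s_R)$ of probabilities with $\prod_t s_t\ge1-p$. Under $s$, each user in $S_{t-1}$ remains in $S_t$ with probability $s_t$, independently of everything else. Thus each user drops with probability at most $p$. The protocol knows $p$ but not $s$.

### B. Privacy and Failure Probability

The server colludes with a fixed set $C$ of at most $\gamma N$ users, and all parties follow the protocol. We write $H=[N]\setminus C$ for the honest users.

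The *view* of the coalition consists of $S$, its own models and tapes, and all messages addressed to its members or to the server. This includes messages addressed to dropped colluders. When traffic is relayed by the server, the coalition holds both those ciphertexts and their keys.

A protocol has *failure probability* at most $\varepsilon$ if, for every $s$ and $C$, there is a simulator that operates as follows.

1. Given the models of $C$, it chooses a pattern $S$ and a set $U\supseteq S_R$.
2. It is told $\mathbf z=\sum_{i\in U}\mathbf x_i$ and produces the rest of a view.

For all models, the real and simulated triples $(\text{view},U,\mathbf z)$ must be within total variation distance $\varepsilon$. This one quantity accounts for both robustness and privacy.

The key parameter is

$$m=\max\{j\ge0:\gamma^j>1-p\}.$$

It counts how often the active population can shrink to less than a $\gamma$ fraction of itself. The trade-off region of [1] has $m=0$, and $m\ge1$ exactly when $p+\gamma>1$.

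## IV. The Escrow-Aggregate Protocol

Assume $\gamma^{m+1}<1-p$, and fix $\eta>0$ with $(\gamma+3\eta)^{m+1}<1-p$. For large $R\le N$, set

$$n=\Big\lceil\frac{2\ln R}{\eta^2}\Big\rceil,\qquad M=\Big\lfloor\frac{(1-p)R}2\Big\rfloor,\qquad L=\Big\lfloor\frac R{\ln R}\Big\rfloor,\qquad \gamma'=\gamma+\frac1{\sqrt{\ln R}}.$$

To *share* a vector with degree $j$ is to distribute evaluations, at distinct nonzero points, of a uniformly random polynomial of degree at most $j$ whose constant term is that vector [14]. Any $j+1$ shares determine the vector, and any $j$ shares are uniformly distributed.

### A. Aggregation in a Random Round

The server draws $t$ uniformly from $\{5,\dots,R-L-1\}$ and calls a roll for round $t-3$. From the users who answer, it draws a uniformly random committee $A$ of size $n$ and, independently, an escrow group $B$ of size $M$.

In round $t-2$, every active user shares its model among $A$ with degree $\lfloor(\gamma+\eta)n\rfloor$ and notifies the server. Each member of $A$ adds the shares it received. The result is its *sum share* of the aggregate over $U=S_{t-2}$.

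### B. Escrow with a Random Tolerance

The server draws a real tolerance $D\in[\ln^3R,\;R/\ln R]$ such that $\ln D$ is uniform, and tells $A$ both $B$ and $\lfloor D\rfloor$. In round $t-1$, each active member of $A$ shares its sum share among $B$ with degree $M-\lfloor D\rfloor-1$. In round $t$, the active members of $B$ forward these escrow shares to the server.

### C. Final Aggregation and the Overall Protocol

Let $Y=|B\setminus S_t|$ be the number of silent members of $B$. The server takes one of three actions.

1. **Decode**, if $Y\le D$. It recovers the sum shares of $A\cap S_{t-1}$ and interpolates the aggregate.
2. **Rescue**, if $D<Y\le D/(1-\gamma')$. It asks $A$ to send the sum shares directly in round $t+1$, and interpolates.
3. **Cancel**, if $Y>D/(1-\gamma')$. It abandons the attempt and draws $t'$ uniformly from $\{R-L+1,\dots,R-2\}$. A roll call in round $t'$ yields a new committee $A'$. The users in $U=S_{t'+1}$ share their models among $A'$ afresh, and $A'$ sends its sum shares directly in round $t'+2$.

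If too few users or shares are available, the server outputs an arbitrary value.

For example, take $\gamma=1/2$ and $D=100$. With 80 silent members, the server decodes. With 300, about 150 of them are honest, so the coalition cannot decode either and cancelling is safe. With 160, the coalition probably knows the aggregate already, so the server must recover that same aggregate.

## V. Theoretical Guarantees

We now state the main results. Throughout, $p+\gamma>1$.

**Theorem 1.** *Suppose that $\gamma^{m+1}<1-p$, and let $R\to\infty$ with $R\le N$. Escrow-Aggregate uses no setup, communicates $O(Nd\log N)$ field elements, and has failure probability at most*

$$(1+o(1))\,\frac{m\ln\frac1{1-\gamma}}{R\ln R}.$$

*Proof.* See Appendix A. ∎

**Theorem 2 (Converse).** *Let $R\to\infty$ with $R\le N^{O(1)}$. Every $R$-round protocol has failure probability at least*

$$(1-o(1))\,\frac{m\ln\frac1{1-\gamma}}{R\ln R}.$$

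*Proof.* See Appendix B. ∎

**Remark 1.** The main operating point of [1] approaches $p=\gamma=1/2$. If $\gamma=1/2$ and $1/2<p<3/4$, the optimal failure probability is $(1+o(1))/(R\log_2R)$. The leading constant increases by one each time $1-p$ passes below another power of $1/2$.

**Remark 2.** The proof of Theorem 2 uses privacy only against a test that reruns the protocol polynomially many times. The bound therefore also applies to efficient protocols with computational security.

Theorem 1 relies on the schedule being independent of the protocol's random choices. The analysis in [1] instead lets a dropped user fail at the worst moment of the execution. The next result shows that with worst-case timing, the line $p+\gamma=1$ cannot be crossed even with slowly vanishing error.

**Theorem 3 (Converse for worst-case timing).** *Let $R\le N^{O(1)}$, let $N$ be large, and let the models be uniform. For every protocol, there is a coalition of at most $\gamma N$ users, and a rule that selects one of $N^{O(1)}$ schedules as a function of $(\mathbf x,\rho)$, with the following property. With probability at least $\gamma/8$, either the output is incorrect, or the coalition, given its view and the schedule, computes $\sum_{i\in V}\mathbf x_i$ for a nonempty set $V\subseteq H$ different from $U\cap H$.*

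*Proof.* See Appendix C. ∎

The schedule itself carries only $O(\log N)$ bits, so it cannot account for this leakage.

## VI. Conclusion

The robustness–privacy trade-off of Turbo-Aggregate is a barrier for all secure aggregation protocols with polynomially many rounds and negligible error, even under independent dropouts. When the schedule is fixed in advance, the barrier can be crossed at the same communication overhead, and we have determined the resulting failure probability up to a factor $1+o(1)$.

The results are asymptotic, and the lower-order terms decay slowly. We have not determined the optimum when $1-p$ is exactly a power of $\gamma$. Our converses also concern privacy beyond the aggregate: the second sum that leaks may involve many users. The best trade-off when only individual models must be protected remains open.

## Appendix

We use Hoeffding's inequality [15]: a binomial or hypergeometric count with $n$ trials deviates from its mean by $\theta n$ in a given direction with probability at most $e^{-2\theta^2n}$.

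### A. Proof of Theorem 1

Call the dropout pattern, together with all the server's choices, the *flow*. It is independent of the models and of the coins used for sharing. Its distribution is invariant under permutations of the users.

**(Exceptional flows)** Put $h_t=1-s_{t-2}s_{t-1}s_t$. Given $t$ and a successful roll call, $Y$ is binomial with parameters $(M,h_t)$ and is independent of $D$. By symmetry, each committee is a uniform subset of $[N]$, and so is $B\setminus S_t$ given its size. By Hoeffding's inequality, the following events have total probability $O(R^{-2})$:

- Fewer than $(1-p)N/2$ users survive.
- A committee contains more than $(\gamma+\eta)n$ colluders.
- $Y\ge\ln^3R$, and more than $\gamma'Y$ members of $B\setminus S_t$ collude.
- $h_t>\eta$, but the server does not cancel.

For the last event, note that not cancelling requires $Y=O(R/\ln R)$, whereas $Mh_t=\Omega(R)$.

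**(Robustness guarantee)** Suppose $h_t\le\eta$. Each member of $A$ lies in $S_{t-1}$ with probability at least $1-\eta\ge\gamma+2\eta$. If also $s_{t+1}\ge\gamma+3\eta$, it lies in $S_{t+1}$ with probability at least $\gamma+2\eta$. In each case, more than $(\gamma+\eta)n$ members are available except with probability $R^{-4}$.

Up to probability $O(R^{-2})$, an uncancelled attempt therefore fails only if the server chooses rescue and $s_{t+1}<\gamma+3\eta$. By the choice of $\eta$, at most $m$ rounds have such a low survival probability. Rescue requires $(1-\gamma')Y\le D<Y$, which confines $\ln D$ to an interval of length $\ln\frac1{1-\gamma'}$. The probability that both conditions hold is at most

$$\frac m{R-L-5}\cdot\frac{\ln\frac1{1-\gamma'}}{\ln(R/\ln^4R)}=(1+o(1))\,\frac{m\ln\frac1{1-\gamma}}{R\ln R}.\tag{1}$$

Next, $\sum_th_t\le3\ln\frac1{1-p}$, so averaging over $t$ gives $\mathbb E[Y]=O(1)$. By Markov's inequality, the server cancels with probability $O(1/\ln^3R)$.

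Up to probability $R^{-4}$, the second attempt fails only if $s_{t'+1}s_{t'+2}<\gamma+2\eta$. This holds for at most $2m$ values of $t'$. Since $t'$ is drawn independently, cancellation contributes $O(1/(L\ln^3R))=O(1/(R\ln^2R))$, which is of smaller order than (1).

**(Privacy guarantee)** Fix a flow that is not exceptional and on which the server obtains enough shares. The colluders' committee shares of honest models are uniform, because their number does not exceed the degree.

In a cancelled attempt, at least $(1-\gamma')Y>D$ honest members of $B$ are silent. The coalition therefore sees at most $M-\lfloor D\rfloor-1$ escrow shares from each honest committee member, and these are uniform. Its view of this attempt is independent of the honest models.

In the completed attempt, let $f_i$ be the polynomial sharing $\mathbf x_i$. The view can be generated from the coalition's own data, its committee shares, and $\sum_{i\in U\cap H}f_i$. Choose a scalar polynomial $w$ of the permitted degree that vanishes at the colluders' points and has $w(0)=1$. For another choice $\mathbf x'$ of honest models with the same sum over $U\cap H$, the bijection

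$$f_i\mapsto f_i+(\mathbf x_i'-\mathbf x_i)w$$

preserves all of these data. Hence the distribution of the view depends on the honest models only through that sum.

The simulator samples the flow, takes its set $U$, and runs the protocol on any models consistent with what it is told. On exceptional or failing flows it takes $U=[N]$ and acts arbitrarily. The simulation is exact on all other flows, so its error is (1) plus lower-order terms.

**(Communication overhead)** The protocol sends $O(Nn+nM)$ vectors of length $d$ and $O(Nn+nM)$ addresses and control symbols. Both counts are $O(N\log N)$. ∎

### B. Proof of Theorem 2

Fix a protocol with failure probability $\varepsilon$. Fix constants $0<\delta<1/2$ and $g<c<\gamma$ with $g^m>1-p$. Draw the models uniformly, and put each user in $C$ independently with probability $c$. *Negligible* means $N^{-\omega(1)}$, and $\varepsilon'$ denotes $\varepsilon$ plus a sufficiently large negligible term.

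#### 1) Replaying an execution

A *replay at round $r$* is a pattern $S'$, generated from $(S,C)$ and fresh coins, such that

$$S'_t=S_t\ \ (t<r),\qquad S'_r\subseteq S_r\cup C,\qquad S'_{r+1}\subseteq C.$$

Let $(U',\mathbf z')$ be the output of the protocol on $(\mathbf x,\rho,S')$. The coalition can compute this output. The two executions agree before round $r$. The honest users in $S'_r$ send the same messages as in the real execution, and the view contains those addressed to the coalition. After round $r$, only the coalition speaks.

Given a list of replays, a *breach* occurs if the real output is incorrect, or if some replay has a correct output with $U'\cap H\notin\{\varnothing,\,U\cap H\}$.

**Lemma 1.** *For any schedule and any list of $N^{O(1)}$ replays, a breach has probability at most $\varepsilon$ plus a negligible term.*

*Proof.* We have $|C|\le\gamma N$ except with negligible probability. In the simulated experiment, the output is always correct. Given the view and the output, the honest models are uniform subject to their sum over $U\cap H$. Their sum over any other nonempty subset of $H$ is therefore uniform. Each pair computed from the view thus causes a breach with probability at most $q^{-d}$. A union bound and the definition of $\varepsilon$ complete the proof. ∎

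#### 2) Dropout bursts

Define

$$a_k=1-(1-g)^k,\qquad K=\left\lceil\frac{\ln(R\ln R)}{\ln\frac1{1-g}}\right\rceil .$$

Then $a_1=g$, $a_{k+1}=a_k+g(1-a_k)$, and $a_K^R=1-o(1)$. Fix a constant $k_0$ with $a_{k_0}>\max\{\sqrt g,\,g/c\}$.

For $1\le k\le K$, a *burst* $(t,k)$ sets $s_t=a_k$ and $s_{t+1}=g/a_k$. A *plan* is a sequence of at most $m$ bursts whose starting rounds increase by at least two. All other rounds have survival probability $a_K$. We append three silent rounds so that bursts may start as late as $R+2$; correctness still refers to $S_R$. For large $R$, every plan is a valid schedule.

Except with negligible probability, the active population is $(1+o(1))g^{i-1}N$ just before the $i$-th burst and $(1+o(1))g^iN$ just after it. Define the event

$$E_i=\{\text{the output is correct and }|U|\ge g^{i-1/2}N\}.$$

We use four types of replay. In each, $S$ follows a real plan $s$ and $S'$ follows a target plan $s'$. The plans share their first $i-1$ bursts, continue as in the table, and may then have arbitrary later bursts.

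| Type | Real plan | Target plan | Round $r$ | Target event |
|---|---|---|---|---|
| 1 | $(t,k)$, $k<K$ | $(t,k+1)$ | $t$ | $E_i$ |
| 2 | $(t,K)$ | $(t+1,1)$ | $t$ | $E_i$ |
| 3 | $(t,k)$, $k\ge k_0$ | $(t,k),(t+2,1)$ | $t+1$ | $E_{i+1}$ |
| 4 | $(t,k)$, $k\ge k_0$ | $(t,k)$ | $t$ | $E_i$ |

Write $a=s_r$, $a'=s'_r$, $b=s'_{r+1}$, and $\mu=a+c(1-a)$. Types 1–3 satisfy

$$g\le a<1,\qquad a\le a'\le a+g(1-a),\qquad b\mu\le c.\tag{2}$$

For type 1, the last inequality reads $g\mu\le ca'$, which reduces to $ga\le ca$. For types 2 and 3, it follows from $b=g$.

The replay is generated in three steps.

1. In types 1–3, put each user of $S_r\cup(S_{r-1}\cap C)$ in $S'_r$ independently with probability $\pi=a'/\mu$. In type 4, set $S'_r=S_r$.
2. Form $S'_{r+1}$ by one of two rules.
   - The *uniform rule*, available in types 1–3, keeps each colluder in $S'_r$ with probability $b\mu/c$.
   - The *balanced rule*, available when $b\le c$, keeps colluders in $S'_r\cap S_r$ with probability $b/c$ and those in $S'_r\setminus S_r$ with probability $b$. By the choice of $k_0$, it is available in type 4, and in type 1 when $k\ge k_0$.
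3. Generate later rounds according to $s'$ with fresh coins.

In every case, $S'$ is independent of $(\mathbf x,\rho)$ and has the distribution prescribed by $s'$. We say that the replay *overtakes* if it satisfies its target event while the real execution does not satisfy $E_i$.

**Lemma 2.** *For every fixed $(\mathbf x,\rho)$, the probability that such a replay overtakes without a breach is negligible, uniformly over the plans.*

*Proof.* Let $W=S_{r-1}=S'_{r-1}$ in types 1–3, and $W=S_r=S'_r$ in type 4. A user's membership in $C$ and its two dropout times form a triple, and these triples are independent across users. We establish two facts.

*(a) Given $S'$, each user outside $S'_{r+1}$ is honest with probability at least $(1-c)g$.* For a user dropped before round $r$, the probability is $1-c$. In types 1–3, it is $(1-c)(1-a\pi)/(1-a')\ge1-c$ for a user in $S'_{r-1}\setminus S'_r$. For a user in $S'_r\setminus S'_{r+1}$, it is at least $(1-c)a\pi/a'=(1-c)a/\mu$. In type 4, it is always at least $1-c$.

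*(b) Given $(S',C)$, each honest user in $W$ lies in $S_R$ with probability at least $(1-p)g(c-g)/2$.* An honest user in $S'_r$ lies in $S_r$. In types 1–3, (2) gives $1-\pi\ge(c-g)(1-a)$. Hence an honest user in $W\setminus S'_r$ lies in $S_r$ with probability

$$\frac{a(1-\pi)}{a(1-\pi)+1-a}\ge\frac{g(c-g)}2 .$$

Real dropouts after round $r$ are decided independently of $(S',C)$, which proves (b).

Now suppose that the replay overtakes without a breach. Each of the following deductions fails with negligible probability.

The real output is correct, so $|U|<g^{i-1/2}N$. Since $|W|\ge(a_{k_0}-o(1))g^{i-1}N$, the set $W\setminus U$ has $\Omega(N)$ members. It is determined by $S$, which is independent of $C$, so it has $\Omega(N)$ honest members.

The target event gives $|U'\setminus S'_{r+1}|=\Omega(N)$. Since $U'$ is determined by $S'$, (a) shows that $U'\cap H\ne\varnothing$. As there is no breach, $U'\cap H=U\cap H$.

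It follows that $Z=(W\setminus U')\cap H$ has $\Omega(N)$ members and is disjoint from $U\supseteq S_R$. But $Z$ is determined by $(S',C)$, so by (b) this has probability $e^{-\Omega(N)}$. ∎

By Lemmas 1 and 2, for any list of $N^{O(1)}$ such replays of one execution,

$$\mathbb P[\text{some replay overtakes}]\le\varepsilon'.\tag{3}$$

For a plan $P$ with $i-1$ bursts, let $\varphi_P(t,k)$ be the probability of $E_i$ under $P$ followed by the single burst $(t,k)$. Applying (3) to types 1–3 gives

$$\begin{aligned}
\varphi_P(t,k+1)&\le\varphi_P(t,k)+\varepsilon',\\
\varphi_P(t+1,1)&\le\varphi_P(t,K)+\varepsilon',\\
\varphi_{P,(t,k)}(t+2,1)&\le\varphi_P(t,k)+\varepsilon'\qquad(k\ge k_0).
\end{aligned}\tag{4}$$

Let $\Psi(t_1,\dots,t_i)$ be the average of $\varphi_P(t_i,1)$ over the plans $P=((t_j,k_j))_{j<i}$, with each $k_j$ uniform in $\{k_0,\dots,K-1\}$. By (4),

$$\Psi(\dots,t+1)\le\Psi(\dots,t)+K\varepsilon',\qquad \Psi(\dots,t,t+2)\le\Psi(\dots,t)+K\varepsilon'.\tag{5}$$

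At the two ends of the execution,

$$\Psi(1)\le\varepsilon',\qquad \Psi(t_1,\dots,t_{m-1},t)\ge1-\varepsilon'\quad\text{for }t>R.\tag{6}$$

For the first bound, $E_1$ requires, up to negligible probability, a correct sum that includes a user who never spoke. This has probability at most $q^{-d}$. For the second, at least $(1-o(1))g^{m-1}N$ users survive, so correctness implies $E_m$.

#### 3) The risks of the bursts add up

The first inequality in (5) bounds the effect of delaying one burst. To obtain the factor $m$, we show that essentially the same bound holds for the sum of the effects of all $m$ bursts. Call a tuple of rounds in $[R]$ *spaced* if consecutive entries increase by at least two.

**Lemma 3.** *For every spaced tuple $(t_1,\dots,t_m)$,*

$$(1-2\delta)\sum_{i=1}^m\big[\Psi(t_1,\dots,t_{i-1},t_i+1)-\Psi(t_1,\dots,t_i)\big]\le(K+O(1))\,\varepsilon'.$$

*Proof.* Consider the real plan $((t_i,k_i))_{i\le m}$, with $k_0\le k_i<K$. Let $P_i$ denote its first $i-1$ bursts.

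For a state $\sigma=(\mathbf x,\rho,S_1,\dots,S_{t_i})$ and a list $\omega$ of at most $m-i$ later bursts, let $f_{i,k,\omega}(\sigma)$ be the conditional probability of $E_i$ under the plan $P_i,(t_i,k),\omega$. Set $f_{i,k}=\max_\omega f_{i,k,\omega}$. This function does not depend on the later bursts of the real plan.

For each $i$, perform step 1 of a type 1 replay once, and call the resulting state $\sigma'_i$. Complete it by the balanced rule once for every $\omega$. This gives $N^{O(1)}$ replays. Let $\mathcal O$ be the event that one of them overtakes, so $\mathbb P[\mathcal O]\le\varepsilon'$.

Let $\sigma_i$ be the real state after round $t_i$, and put

$$F_i=f_{i,k_i}(\sigma_i),\qquad F'_i=f_{i,k_i+1}(\sigma'_i).$$

Let $\mathcal F_i$ be the information in $(\sigma_j,\sigma'_j)_{j\le i}$, with $\mathcal F_0$ trivial. Step 1 treats honest and colluding survivors alike. Hence, given $\mathcal F_i$, the users of $S_{t_i}$ still collude independently with probability $c$. The balanced rule then keeps every replayed survivor of round $t_i$ independently with probability $b$, and independently of the real future. Taking the maximizing $\omega$ gives

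$$\mathbb P[\mathcal O\mid\mathcal F_i]\ge F'_i(1-F_i).\tag{7}$$

Define

$$\chi(y)=\min\{\max\{y,\delta\},1-\delta\}-\delta,\qquad \Delta_i=\chi(F'_i)-\chi(F_i).$$

If $\Delta_i>0$, then $F'_i>\delta$ and $F_i<1-\delta$. The right side of (7) is then at least $\delta^2$, and also at least $F'_i-F_i\ge\Delta_i$.

Let $I$ be the first index with $\Delta_I>0$, or $\infty$ if there is none. Summing (7) over the disjoint events $\{I=i\}\in\mathcal F_i$ yields

$$\mathbb P[I<\infty]\le\frac{\varepsilon'}{\delta^2},\qquad \varepsilon'\ge\sum_i\mathbb E[\mathbf 1_{I=i}\Delta_i]\ge\sum_i\mathbb E[\mathbf 1_{I\ge i}\Delta_i].\tag{8}$$

The last inequality holds because $\Delta_i\le0$ when $I>i$.

Let $u_i(k)=\mathbb E[\mathbf 1_{I\ge i}\,\chi(f_{i,k}(\sigma_i))]$, computed when the $i$-th real burst is $(t_i,k)$. The event $\{I\ge i\}$ lies in $\mathcal F_{i-1}$ and is unaffected by the choice of bursts $i,\dots,m$. Given $\mathcal F_{i-1}$, the state $\sigma'_i$ has the distribution that $\sigma_i$ would have with $k_i$ raised by one. Therefore

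$$\mathbb E[\mathbf 1_{I\ge i}\Delta_i]=u_i(k_i+1)-u_i(k_i).$$

Averaging (8) over all $k_1,\dots,k_m$ and telescoping, we obtain

$$\sum_i\operatorname*{avg}_{k_1,\dots,k_{i-1}}\big[u_i(K)-u_i(k_0)\big]\le K\varepsilon'.\tag{9}$$

It remains to compare $u_i(k)$ with $\varphi_{P_i}(t_i,k)$ for $k_0\le k\le K$. Write $F=f_{i,k}(\sigma_i)$ and $F^0=f_{i,k,\varnothing}(\sigma_i)$. Then $F^0\le F$ and $\mathbb E[F^0]=\varphi_{P_i}(t_i,k)$.

Apply (3) to the plan $P_i,(t_i,k)$, with one type 4 replay for every $\omega$. As in (7), this gives $\mathbb E[F(1-F^0)]\le\varepsilon'$. Consequently, both $\mathbb E[F(1-F)]$ and $\mathbb E[F-F^0]$ are at most $\varepsilon'$. Moreover,

$$|\chi(y)-(1-2\delta)y|\le\min\{y,1-y\}\le2y(1-y)\qquad(0\le y\le1).$$

Together with the first bound in (8), these give

$$\big|u_i(k)-(1-2\delta)\varphi_{P_i}(t_i,k)\big|\le(\delta^{-2}+3)\varepsilon'.\tag{10}$$

Finally, (4) gives

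$$\varphi_{P_i}(t_i+1,1)-\varphi_{P_i}(t_i,1)\le\varphi_{P_i}(t_i,K)-\varphi_{P_i}(t_i,k_0)+k_0\varepsilon'.$$

Averaging this inequality and applying (9) and (10) proves the lemma. ∎

#### 4) Summing over the rounds

Fix a spaced tuple $(\tau_1,\dots,\tau_{m-1})$. Put $\tau_0=-1$, $\psi_0=0$, and $\psi_i=\Psi(\tau_1,\dots,\tau_i)$. Insert one more round $t$ in every way that leaves the tuple spaced. If $t$ occupies position $i$, record the difference

$$\Psi(\tau_1,\dots,\tau_{i-1},t+1)-\Psi(\tau_1,\dots,\tau_{i-1},t).$$

For $i<m$, the range is $\tau_{i-1}+2\le t\le\tau_i-2$. By telescoping and the first inequality in (5), these differences sum to at least

$$\psi_i-\Psi(\tau_1,\dots,\tau_{i-1},\tau_{i-1}+2)-K\varepsilon',$$

including when the range is empty. By the second inequality in (5), or by (6) when $i=1$, this is at least $\psi_i-\psi_{i-1}-2K\varepsilon'$.

For $i=m$, the range ends at $R$, and (5) and (6) give a sum of at least $1-\psi_{m-1}-2K\varepsilon'$. All the recorded differences therefore sum to at least $1-2mK\varepsilon'$.

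Now sum over $(\tau_1,\dots,\tau_{m-1})$. Each term of Lemma 3, for each spaced $m$-tuple, is recorded exactly once. There are $\binom{R-j+1}j$ spaced $j$-tuples, so

$$\binom{R-m+2}{m-1}(1-2mK\varepsilon')\le\binom{R-m+1}m\frac{(K+O(1))\varepsilon'}{1-2\delta}.$$

The second binomial coefficient is $(1+o(1))R/m$ times the first. Hence

$$\varepsilon'\ge(1-2\delta-o(1))\frac m{RK}=(1-2\delta-o(1))\frac{m\ln\frac1{1-g}}{R\ln R}.$$

Since $R\le N^{O(1)}$, the same bound holds for $\varepsilon$. Letting $\delta\to0$ and $g\to\gamma$ completes the proof. ∎

### C. Proof of Theorem 3

Choose $1-p<g<c<\gamma$ with $(1-\sqrt{1-g})/4>\gamma/8$, which holds for $g$ close to $\gamma$. Draw $C$ as in Appendix B. We use single bursts $(t,k)$ with $t\le R+1$ and $k\le N$, and no dropouts in other rounds. The proof of Lemma 2 for type 1 applies unchanged, because its constants do not depend on $k$.

**(Choosing the schedule)** Fix $(\mathbf x,\rho)$, and let $\varphi(t,k)$ be the conditional probability of $E_1$ under the burst $(t,k)$. The argument for (6) shows that the average of $\varphi(1,1)$ is negligible. Thus $\varphi(1,1)\le1/2$ except with negligible probability over $(\mathbf x,\rho)$.

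If $\varphi(R+1,1)\le1/2$, the output is incorrect even when nobody drops, and we choose that schedule.

Otherwise, list the bursts in lexicographic order and consider the first one with $\varphi>1/2$. The patterns generated by $(t,N)$ and $(t+1,1)$ are within total variation distance $O(N(1-g)^N)$. Hence there are $t\le R$ and $k<N$ with

$$\alpha:=\varphi(t,k)\le\tfrac12,\qquad \beta:=\varphi(t,k+1)\ge\tfrac12-o(1).$$

Choose the schedule $(t,k)$, and let the coalition perform a type 1 replay with the uniform rule.

**(Bounding the correlation)** A user lies in $S'_{t+1}$ exactly when it colludes and passes two independent coin tosses. This event has probability $g$ and is independent of the user's real dropout time $\tau$.

Let $F$ be any function of the user's replayed dropout time. Let $G(\tau)$ be its conditional mean given $\tau$ and given that the user is outside $S'_{t+1}$. Then

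$$\operatorname{Var}\mathbb E[F\mid\tau]=(1-g)^2\operatorname{Var}G,\qquad \operatorname{Var}F\ge(1-g)\operatorname{Var}G.$$

So the maximal correlation of the two dropout times is at most $\sqrt{1-g}$.

By Witsenhausen's theorem [16], for independent pairs of random variables, the maximal correlation between the two vectors equals the largest maximal correlation of a single pair. The same bound therefore holds for $S$ and $S'$. Applying it to the two indicators of $E_1$, the replay overtakes with probability at least

$$\beta(1-\alpha)-\sqrt{1-g}\,\sqrt{\alpha(1-\alpha)\beta(1-\beta)}\ \ge\ \frac{1-\sqrt{1-g}}4-o(1).$$

By Lemma 2, a breach has at least this probability, up to a negligible term. Averaging over $(\mathbf x,\rho)$ and then over $C$ gives a fixed coalition of at most $\gamma N$ users whose breach probability is at least $\gamma/8$.

In a breach, either the output is incorrect, or the coalition subtracts its own models from $\mathbf z'$ and obtains the sum over $V=U'\cap H$, which is nonempty and different from $U\cap H$. ∎
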